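# Limits of metric qualification conditions for Fréchet subdifferentials in nonreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Huong, An and Xu estimated the Fréchet subdifferential of an optimal value function by Mordukhovich constructions under a metric qualification condition $(Q_1)$. They asked whether $(Q_1)$ implies the Fréchet form of a second condition, $(Q_2)$. We determine how badly the purely Fréchet statements can fail. Consider a Lipschitz objective and the constraint $y=0$, with separable Banach parameter and decision spaces, the latter nonreflexive. We show that the possible right-hand sides of the Fréchet estimate are exactly the submaps of the Fréchet subdifferential of the optimal value function that have analytic graph and measure convex values. In every nonreflexive Banach space, every $\mathbf\Sigma^1_2$ subset of a line is the exact failure set of $(Q_2)$, and of the Fréchet intersection rule, for a Lipschitz epigraph and a four-dimensional affine subspace satisfying $(Q_1)$ globally. For closed sets in separable Banach spaces, both failure sets are always $\mathbf\Sigma^1_2$. If the space is also reflexive, that of $(Q_2)$ is Borel. In $c_0$, the Lebesgue measurability of all these sets along lines is independent of ZFC.

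**Keywords** Optimal value functions · Metric qualification conditions · Fréchet normal cones · Intersection rules · Reflexivity · Projective sets

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C31 · 46B10 · 03E15

## 1 Introduction

Subgradients of an *optimal value function*
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in F(x)\}$$
are usually estimated by splitting a normal to the intersection of $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ into normals to the two sets. For Mordukhovich normals to closed sets in Asplund spaces, Ngai and Théra [12] showed that such a splitting exists under a linear inequality between distance functions, the *metric qualification condition* $(Q_1)$.

Huong, An and Xu [2] obtained the splitting from a weaker condition $(Q_2)$, an inclusion between subdifferentials of distance functions, and derived upper estimates for subdifferentials of $\mu$. Their estimate for the Fréchet subdifferential [2, Theorem 4.1] has Mordukhovich constructions on its right-hand side. They also proved that the Fréchet form of $(Q_2)$ gives the intersection rule for Fréchet normal cones, and they asked whether it follows from $(Q_1)$ [2, Remark 3.2]. A positive answer would give an estimate in Fréchet terms alone. Such an estimate is known for Fréchet differentiable objectives; see Mordukhovich, Nam and Yen [11, Theorem 1].

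An elementary example gives a negative answer (Example 3.1). One may still hope that $(Q_1)$ forces part of the Fréchet calculus, or that a further condition identifies the points where that calculus is valid. This paper gives exact limits to both possibilities in separable nonreflexive spaces.

Our main result, Theorem 4.1, concerns Lipschitz objectives and the constraint map $F\equiv\{0\}$, for which $(Q_1)$ holds globally. Let the parameter and decision spaces be separable Banach spaces, the latter nonreflexive, and prescribe any Lipschitz function $\mu$. The right-hand side of the Fréchet estimate is always a submap of $\partial_F\mu$ with analytic graph and measure convex values. We prove that *every* such submap occurs. For finitely many parameters, this yields a description of all possible failure sets of the estimate (Theorem 4.2).

For pairs of closed sets in a separable Banach space, we obtain a dichotomy. If the space is reflexive, the failure set of $(Q_2)$ is Borel. Otherwise it is $\mathbf\Sigma^1_2$, that is, a projection of a coanalytic set, and every $\mathbf\Sigma^1_2$ subset of a line occurs, even under $(Q_1)$ (Theorems 3.1 and 5.1). Consequently, in a nonreflexive space no criterion built from a Borel relation by the quantifiers "there exists … for all …" over Polish spaces can characterize $(Q_2)$ or the Fréchet intersection rule.

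The closest earlier result that we know is due to Kurka [7]. Answering a question of Zajíček [14], he proved that the sets of Fréchet subdifferentiability of Lipschitz functions on a Banach space are all Borel if and only if the space is reflexive. His result concerns the *nonemptiness* of the subdifferential, which is an analytic condition in separable spaces. The case $\mu=0$ of Theorem 4.1 is essentially his. The idea of coding trees in a nonreflexive space also comes from earlier work; see [7] and Kaufman's construction of non-Borel sets of norm-attaining functionals [5]. Here the subgradients encode probability measures on the branches of a tree, together with their barycenters. This prescribes the whole projected subdifferential at all points at once, and it reaches the second level of the projective hierarchy.

Section 2 collects definitions and quoted results. Section 3 gives upper bounds for failure sets of intersection rules. Section 4 treats optimal value functions, and Section 5 applies the results to $(Q_2)$.

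## 2 Preliminaries

All spaces are real, and products carry the sum norm. We write $\mathbb B_{X^*}$ for the closed dual unit ball, $d(x,\Omega)$ for the distance from $x$ to $\Omega$, and $t_+=\max\{t,0\}$. We put $\mathbb N=\{1,2,\dots\}$. "Lipschitz" always means globally Lipschitz.

**Definition 2.1** (See [10, Chapter 1]) Let $X$ be a normed space. The *Fréchet subdifferential* $\partial_Ff(\bar x)$ of a function $f$ that is finite at $\bar x$ consists of all $x^*\in X^*$ such that
$$\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge0 .$$
The *Fréchet normal cone* $N_F(\bar x;\Omega)$ is the Fréchet subdifferential of the indicator function of $\Omega$ at $\bar x\in\Omega$. The *Fréchet coderivative* of $F:X\rightrightarrows Y$ is
$$D_F^*F(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in N_F((\bar x,\bar y);\operatorname{Gr}F)\}.$$

These sets are convex and norm closed. By [2, Proposition 3.1],
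$$\partial_Fd(x,\Omega)=N_F(x;\Omega)\cap\mathbb B_{X^*},\qquad x\in\Omega. \tag{2.1}$$
If $f$ is $\ell$-Lipschitz, then $\partial_Ff(x)\subset\ell\,\mathbb B_{X^*}$ and
$$N_F((x,f(x));\operatorname{epi}f)=\{0\}\cup\{\lambda(x^*,-1)\mid\lambda>0,\ x^*\in\partial_Ff(x)\}. \tag{2.2}$$

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. It is *coanalytic* if its complement is analytic, and $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set. These three classes contain the Borel sets and are stable under countable unions, countable intersections and Borel preimages. Continuous images of analytic sets are analytic, and analytic sets are universally measurable.

**Proposition 2.1** (See [6, Theorems 18.1 and 18.18, and Section 37]) *Let $P$ and $P'$ be Polish spaces and let $B\subset P\times P'$ be Borel.*

(i) *There is a universally measurable map $\eta$ on the projection of $B$ to $P$ such that $(p,\eta(p))\in B$ for every $p$ in that projection.*

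(ii) *If all sections $\{p'\mid(p,p')\in B\}$ are $\sigma$-compact, then the projection of $B$ to $P$ is Borel.*

(iii) *If $P'$ is uncountable, every $\mathbf\Sigma^1_2$ subset of $P$ is the projection of a coanalytic subset of $P\times P'$.*

(iv) *There is a $\mathbf\Sigma^1_2$ subset of $\mathbb R$ whose complement is not $\mathbf\Sigma^1_2$. Such a set is neither analytic nor coanalytic.*

If $X$ is a separable Banach space, each ball $\kappa\mathbb B_{X^*}$ is compact and metrizable in the weak\* topology. *Descriptive and measure-theoretic notions in dual balls always refer to this topology.*

**Lemma 2.1** *Let $X$ be a separable Banach space, let $\Omega\subset X$ be closed, and let $\kappa>0$. Then $\{(x,x^*)\in\Omega\times\kappa\mathbb B_{X^*}\mid x^*\in N_F(x;\Omega)\}$ is Borel. If $f:X\to\mathbb R$ is Lipschitz, then $\operatorname{Gr}\partial_Ff$ is Borel.*

*Proof* The first set equals
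$$\bigcap_{j\in\mathbb N}\bigcup_{k\in\mathbb N}\bigcap_{u\in\Omega}\Big\{(x,x^*)\in\Omega\times\kappa\mathbb B_{X^*}\ \Big|\ \|u-x\|\ge\tfrac1k\ \text{ or }\ \langle x^*,u-x\rangle\le\tfrac1j\|u-x\|\Big\}.$$
The innermost intersection is closed, since the pairing is jointly continuous on $X\times\kappa\mathbb B_{X^*}$. The second assertion follows from (2.2). $\square$

**Definition 2.2** (Cf. [8]) Let $X$ be a separable Banach space. An analytic set $K\subset\kappa\mathbb B_{X^*}$ is *measure convex* if it contains the weak\* barycenter of every Borel probability measure on $\kappa\mathbb B_{X^*}$ that is concentrated on $K$.

Measure convex sets are convex. In finite dimensions the converse holds, because the mean of a bounded random vector with values in a convex set belongs to that set.

Nonreflexivity will enter through the following classical result.

**Proposition 2.2** (Pták [13]; see also James [3]) *If $Y$ is a nonreflexive Banach space, there are $e_i\in Y$ and $e_i^*\in\mathbb B_{Y^*}$, $i\in\mathbb N$, such that*
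$$\langle e_i^*,e_j\rangle=\delta_{ij}\quad\text{and}\quad\sup_n\|e_1+\dots+e_n\|<\infty .$$

## 3 Metric qualification conditions and the intersection rule for Fréchet normal cones

Let $C$ and $D$ be subsets of a normed space $W$, and let $z\in C\cap D$.

**Definition 3.1** (See [2, Definition 3.1]) The sets satisfy $(Q_1)$ at $z$ if there is $a>0$ such that
$$d(u,C\cap D)\le a\,d(u,C)+a\,d(u,D)\quad\text{for all $u$ near $z$}. \tag{$Q_1$}$$
They satisfy $(Q_2)$ at $z$ if there is $a>0$ such that
$$\partial_Fd(z,C\cap D)\subset a\,\partial_Fd(z,C)+a\,\partial_Fd(z,D). \tag{$Q_2$}$$

From now on, $(Q_2)$ always refers to this Fréchet form. We say that $(Q_1)$ holds *globally* if one constant $a$ works for all $u\in W$. The *intersection rule* at $z$ is
$$N_F(z;C\cap D)=N_F(z;C)+N_F(z;D), \tag{R}$$
where the inclusion $\supset$ always holds.

Denote by $Z_Q(C,D)$ and $Z_R(C,D)$ the sets of points of $C\cap D$ at which $(Q_2)$ and (R), respectively, fail. By (2.1), $(Q_2)$ implies (R). The conditions $(Q_1)$, $(Q_2)$ and (R) are unaffected by an equivalent renorming.

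*Remark 3.1* The implication from (R) to $(Q_2)$ is also stated in [2, Theorem 3.3]. The constant obtained there depends on the normal being decomposed, and this dependence cannot be removed in general; compare the convex cones constructed in [1]. We therefore treat the two failure sets separately.

**Theorem 3.1** *Let $C$ and $D$ be closed subsets of a separable Banach space $W$.*

(i) *The sets $Z_Q(C,D)$ and $Z_R(C,D)$ are $\mathbf\Sigma^1_2$.*

(ii) *If $W$ is reflexive, then $Z_Q(C,D)$ is Borel and $Z_R(C,D)$ is analytic.*

*Proof* Write $K_\Omega(z)=N_F(z;\Omega)\cap\mathbb B_{W^*}$. By Lemma 2.1, the graph $\Gamma$ of $K_{C\cap D}$ is Borel. So are the sets
$$B_k=\{(z,z^*,u^*)\in(C\cap D)\times\mathbb B_{W^*}\times\mathbb B_{W^*}\mid u^*\in K_C(z),\ z^*/k-u^*\in K_D(z)\}.$$
The projection $S_k$ of $B_k$ to the first two coordinates is analytic. Its section at $z$ is $\mathbb B_{W^*}\cap(kK_C(z)+kK_D(z))$.

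Since the sets $K_\Omega(z)$ are convex and contain $0$, the constant in $(Q_2)$ can be taken in $\mathbb N$. With $\pi$ denoting the projection to $W$, we get
$$Z_Q(C,D)=\bigcap_k\pi(\Gamma\setminus S_k),\qquad Z_R(C,D)=\pi\Big(\Gamma\setminus\bigcup_kS_k\Big). \tag{3.1}$$
This proves (i).

If $W$ is reflexive, every $K_\Omega(z)$ is weak\* compact. Thus $B_k$ has compact sections in $u^*$, and $S_k$ is Borel by Proposition 2.1(ii). The section of $\Gamma\setminus S_k$ at $z$ is relatively open in the compact metrizable set $K_{C\cap D}(z)$, so it is $\sigma$-compact. Hence $\pi(\Gamma\setminus S_k)$ is Borel, and (ii) follows from (3.1). $\square$

We next consider the pairs that arise from optimal value functions. Given normed spaces $X,Y$ and a Lipschitz function $\varphi:X\times Y\to\mathbb R$, put $\mu=\varphi(\cdot,0)$ and
$$G_\varphi(x)=\{x^*\in X^*\mid(x^*,y^*)\in\partial_F\varphi(x,0)\text{ for some }y^*\in Y^*\}. \tag{3.2}$$
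Restriction to $y=0$ shows that $G_\varphi(x)\subset\partial_F\mu(x)$. We set
$$Z(\varphi)=\{x\in X\mid G_\varphi(x)\ne\partial_F\mu(x)\}.$$

**Proposition 3.1** *Let $\varphi$ be Lipschitz, $C=\operatorname{epi}\varphi$ and $D=X\times\{0\}\times\mathbb R$. Then $(Q_1)$ holds globally, and*
$$Z_Q(C,D)=Z_R(C,D)=\{(x,0,\mu(x))\mid x\in Z(\varphi)\}.$$

*Proof* Let $\ell\ge1$ be a Lipschitz constant of $\varphi$, and let $z=(x,y,\alpha)$. Then $d(z,D)=\|y\|$ and $(\varphi(x,y)-\alpha)_+\le\ell\,d(z,C)$. Therefore
$$d(z,C\cap D)\le\|y\|+(\mu(x)-\alpha)_+\le(1+\ell)\,d(z,D)+\ell\,d(z,C).$$

Near a point $(x,0,\alpha)$ with $\alpha>\mu(x)$, the sets $C\cap D$ and $D$ coincide, so $(Q_2)$ and (R) hold at that point. Now let $z=(x,0,\mu(x))$. We have $N_F(z;D)=\{0\}\times Y^*\times\{0\}$, and (2.2) gives
$$N_F(z;C\cap D)=N_F(z;D)\cup\{(\lambda x^*,y^*,-\lambda)\mid\lambda>0,\ x^*\in\partial_F\mu(x),\ y^*\in Y^*\}.$$
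Again by (2.2), the sum $N_F(z;C)+N_F(z;D)$ is given by the same formula with $G_\varphi(x)$ in place of $\partial_F\mu(x)$. Thus (R) holds at $z$ exactly when $x\notin Z(\varphi)$.

In that case, take a normal $(\lambda x^*,y^*,-\lambda)$ of norm at most one, and choose $\eta$ with $(x^*,\eta)\in\partial_F\varphi(x,0)$. Then $\lambda\le1$ and
$$(\lambda x^*,y^*,-\lambda)=\lambda(x^*,\eta,-1)+(0,y^*-\lambda\eta,0).$$
Both terms have norm at most $1+\ell$, so $(Q_2)$ holds by (2.1). Since $(Q_2)$ implies (R), the proof is complete. $\square$

If $X$ and $Y$ are Asplund, these pairs also satisfy the stronger hypotheses of [2, Theorems 3.6 and 4.2]. Indeed, the epigraph of a Lipschitz function is sequentially normally compact and has no nonzero horizontal Mordukhovich normals [10, Chapter 1]. The latter property gives the normal qualification condition $(Q_0)$, namely $N_M(z;C)\cap(-N_M(z;D))=\{0\}$, where $N_M$ is the Mordukhovich normal cone.

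*Example 3.1* Take $X=Y=\mathbb R$ and $\varphi(x,y)=-|y|$. Then $\partial_F\mu(x)=\{0\}$ and $G_\varphi(x)=\emptyset$ for every $x$. By Proposition 3.1, $(Q_1)$ does not imply $(Q_2)$. This answers the question in [2, Remark 3.2].

## 4 Fréchet subdifferentials of optimal value functions

Let $\bar y$ solve the problem $\min\{\varphi(\bar x,y)\mid y\in F(\bar x)\}$. Replacing the Mordukhovich constructions in [2, (4.6)] by Fréchet ones gives the estimate
$$\partial_F\mu(\bar x)\subset\bigcup_{(x^*,y^*)\in\partial_F\varphi(\bar x,\bar y)}\big\{x^*+D_F^*F(\bar x,\bar y)(y^*)\big\}. \tag{4.1}$$
We study it for a Lipschitz objective $\varphi$ and the constraint map $F\equiv\{0\}$. Then $\mu=\varphi(\cdot,0)$, the solution map is constant, and $D_F^*F(\bar x,0)(y^*)=\{0\}$ for all $y^*$. The right-hand side of (4.1) is therefore $G_\varphi(\bar x)$, and $Z(\varphi)$ is the set of parameters at which (4.1) fails. By Proposition 3.1, the sets $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ satisfy $(Q_1)$, which is assumption $(A_1)$ of [2].

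### 4.1 Representations for the right-hand side

The first lemma imposes asymptotic linear inequalities on the Fréchet subgradients at all points of $X\times\{0\}$ simultaneously.

**Lemma 4.1** *Let $X,Y$ be normed spaces and let $\mu:X\to\mathbb R$ be $1$-Lipschitz. For $n\in\mathbb N$, let $(v_n,w_n)\in X\times Y$ satisfy $\|v_n\|\le1=\|w_n\|$, and let $\beta_n:X\to[-1,\infty)$ be Lipschitz, with a constant that may depend on $n$. Then there is a $7$-Lipschitz function $\varphi:X\times Y\to\mathbb R$ with $\varphi(\cdot,0)=\mu$ such that, for every $\bar x\in X$, the set $\partial_F\varphi(\bar x,0)$ consists exactly of the pairs $(x^*,y^*)\in\partial_F\mu(\bar x)\times\mathbb B_{Y^*}$ satisfying*
$$\limsup_{n\to\infty}\big[\langle x^*,v_n\rangle+\langle y^*,w_n\rangle-\beta_n(\bar x)\big]\le0. \tag{4.2}$$

*Proof* Let $\ell_n$ be a Lipschitz constant of $\beta_n$, and put $r_n=1/(n(1+\ell_n))$. Define
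$$\psi_0(x,y)=\mu(x)+\|y\|,$$
$$\psi_n(x,y)=\mu(x-r_nv_n)+r_n\beta_n(x-r_nv_n)+7\|y-r_nw_n\|,\qquad n\in\mathbb N,$$
and $\varphi=\inf_{n\ge0}\psi_n$. Each $\psi_n$ is $7$-Lipschitz. For $n\in\mathbb N$,
$$\psi_n(x,y)\ge\mu(x)-2r_n+7\|y-r_nw_n\|,\qquad\psi_0(x,y)\le\mu(x)+r_n+\|y-r_nw_n\|.$$
Thus $\varphi$ is finite and $7$-Lipschitz, and
$$\psi_n(x,y)<\psi_0(x,y)\ \Longrightarrow\ \|y-r_nw_n\|<r_n/2\ \Longrightarrow\ r_n<2\|y\|. \tag{4.3}$$
In particular, $\varphi(\cdot,0)=\mu$.

Let $(x^*,y^*)\in\partial_F\varphi(\bar x,0)$. Then $x^*\in\partial_F\mu(\bar x)$, and $\varphi\le\psi_0$ gives $\|y^*\|\le1$. Moreover,
$$\varphi(\bar x+r_nv_n,r_nw_n)-\varphi(\bar x,0)\le r_n\beta_n(\bar x).$$
The increments $r_n(v_n,w_n)$ have norm at most $2r_n\to0$, so (4.2) follows.

Conversely, let $(x^*,y^*)\in\partial_F\mu(\bar x)\times\mathbb B_{Y^*}$ satisfy (4.2), and fix $\varepsilon>0$. Choose $n_0\ge1/\varepsilon$ such that the bracket in (4.2) is at most $\varepsilon$ for $n\ge n_0$. Choose $\delta>0$ such that $2\delta\le r_n$ for $n<n_0$ and
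$$\mu(x')\ge\mu(\bar x)+\langle x^*,x'-\bar x\rangle-\varepsilon\|x'-\bar x\|\quad\text{whenever }\|x'-\bar x\|<2\delta .$$
Take $(x,y)$ with $\rho:=\|x-\bar x\|+\|y\|<\delta$, and put
$$\Lambda=\mu(\bar x)+\langle x^*,x-\bar x\rangle+\langle y^*,y\rangle .$$
Clearly $\psi_0(x,y)\ge\Lambda-\varepsilon\rho$.

Suppose that $\psi_n(x,y)<\psi_0(x,y)$. By (4.3), $r_n<2\|y\|\le2\rho$. Hence $n\ge n_0$, and $x'=x-r_nv_n$ satisfies $\|x'-\bar x\|\le2\rho$. Since $r_n\ell_n\le1/n\le\varepsilon$, we obtain
$$\begin{aligned}
\mu(x')&\ge\mu(\bar x)+\langle x^*,x-\bar x\rangle-r_n\langle x^*,v_n\rangle-2\varepsilon\rho,\\
r_n\beta_n(x')&\ge r_n\beta_n(\bar x)-2\varepsilon\rho\ge r_n\langle x^*,v_n\rangle+r_n\langle y^*,w_n\rangle-4\varepsilon\rho,\\
7\|y-r_nw_n\|&\ge\langle y^*,y\rangle-r_n\langle y^*,w_n\rangle .
\end{aligned}$$
Adding these inequalities gives $\psi_n(x,y)\ge\Lambda-6\varepsilon\rho$. Therefore $\varphi(x,y)\ge\Lambda-6\varepsilon\rho$, and $(x^*,y^*)\in\partial_F\varphi(\bar x,0)$. $\square$

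We can now identify all maps of the form (3.2).

**Theorem 4.1** *Let $X$ be a separable Banach space, $Y$ a separable nonreflexive Banach space, and $\mu:X\to\mathbb R$ a Lipschitz function. For a map $G:X\rightrightarrows X^*$, possibly with empty values, the following are equivalent:*

(i) *$G=G_\varphi$ for some Lipschitz function $\varphi:X\times Y\to\mathbb R$ with $\varphi(\cdot,0)=\mu$;*

(ii) *$G(x)\subset\partial_F\mu(x)$ for all $x$, the graph of $G$ is analytic, and every $G(x)$ is measure convex.*

*The implication from* (ii) *to* (i) *holds for every nonreflexive Banach space $Y$.*

*Proof* [*Proof that* (i) *implies* (ii)] The inclusion was noted after (3.2). The graph of $G_\varphi$ is a projection of a Borel set by Lemma 2.1, so it is analytic.

Let $\ell>0$ be a Lipschitz constant of $\varphi$, and fix $z=(x,0)$. On the ball of radius $\ell$ in $(X\times Y)^*$, define
$$\theta_k(z^*)=\sup_{0<\|h\|<1/k}\frac{\big(\langle z^*,h\rangle-\varphi(z+h)+\varphi(z)\big)_+}{\|h\|}.$$
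Each $\theta_k$ is a supremum of weak\* continuous affine functions, and $0\le\theta_k\le2\ell$. Also, $z^*\in\partial_F\varphi(z)$ if and only if $\theta_k(z^*)\to0$.

Let $\lambda$ be a probability measure concentrated on $G_\varphi(x)$. By Proposition 2.1(i), there is a universally measurable map $\eta$ with $(x^*,\eta(x^*))\in\partial_F\varphi(z)$ for all $x^*\in G_\varphi(x)$. The weak\* integral $\bar z^*=\int(x^*,\eta(x^*))\,d\lambda$ satisfies
$$\theta_k(\bar z^*)\le\int\theta_k(x^*,\eta(x^*))\,d\lambda\longrightarrow0$$
by dominated convergence. Thus $\bar z^*\in\partial_F\varphi(z)$. Its first component is the barycenter of $\lambda$, which therefore belongs to $G_\varphi(x)$.

[*Proof that* (ii) *implies* (i)] Rescaling $\mu$ and $G$, we may assume that $\mu$ is $1$-Lipschitz. If $\operatorname{Gr}G=\emptyset$, take $\varphi(x,y)=\mu(x)-\|y\|$. Otherwise there are continuous maps $\xi:\mathbb N^{\mathbb N}\to X$ and $p:\mathbb N^{\mathbb N}\to(\mathbb B_{X^*},w^*)$ with
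$$\operatorname{Gr}G=\{(\xi(\sigma),p(\sigma))\mid\sigma\in\mathbb N^{\mathbb N}\}.$$

*Step 1: construction of $\varphi$.* Let $s_1,s_2,\dots$ enumerate without repetition all finite sequences of positive integers, including the empty one. For such a sequence $s$, let $|s|$ be its length, $s^\frown j$ its extension by $j$, and $[s]$ the set of all $\sigma\in\mathbb N^{\mathbb N}$ that begin with $s$. Write $\sigma|n$ for the initial segment of $\sigma$ of length $n$.

Relabel the system of Proposition 2.2 by $e_{s_i}=e_i$ and $e^*_{s_i}=e_i^*$. Fix a countable dense subset $V$ of the closed unit ball of $X$. For $y^*\in Y^*$ and $v\in V$, put
$$\nu_s=2^{|s|+1}\langle y^*,e_s\rangle,\qquad h_s(v)=\sup_{\sigma\in[s]}\langle p(\sigma),v\rangle\in[-1,1].$$
Given $x\in X$, consider the following conditions on $(x^*,y^*)$:
$$\nu_s\ge0,\qquad\sum_{j=1}^k\nu_{s^\frown j}\le\nu_s, \tag{4.4}$$
$$\nu_s\le\big(1-k\,d(x,\xi([s]))\big)_+, \tag{4.5}$$
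$$\langle x^*,v\rangle+\sum_{s\in S}\big(2-h_s(v)\big)\nu_s\le2, \tag{4.6}$$
$$\liminf_{n\to\infty}\,\langle y^*,e_{s_1}+\dots+e_{s_n}\rangle\ge1. \tag{4.7}$$
Here $s$ is arbitrary, $k\in\mathbb N$, $v\in V$, and $S$ is any nonempty finite set of sequences of equal length.

Each of the countably many inequalities (4.4)–(4.6) has the form
$$\langle x^*,v\rangle+\langle y^*,w\rangle\le\beta(x),$$
where $\|v\|\le1$ and $\beta\ge0$ is Lipschitz. In each case $|\langle e_s^*,w\rangle|\ge1$ for some $s$, so $\|w\|\ge1$. Divide each triple $(v,w,\beta)$ by $\|w\|$, and list each resulting triple infinitely often at the odd places of a sequence.

At the place $2n$, put the triple $(0,-b_n,-1)/\|b_n\|$, where $b_n=e_{s_1}+\dots+e_{s_n}$. Since $\|b_n\|\ge1$ and $\sup_n\|b_n\|<\infty$, condition (4.2) along the even places is equivalent to (4.7).

The whole sequence satisfies the hypotheses of Lemma 4.1. We obtain a Lipschitz function $\varphi$ with $\varphi(\cdot,0)=\mu$ such that, for all $x\in X$,
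$$\partial_F\varphi(x,0)=\{(x^*,y^*)\in\partial_F\mu(x)\times\mathbb B_{Y^*}\mid\text{(4.4)–(4.7) hold}\}. \tag{4.8}$$

*Step 2: $G(x)\subset G_\varphi(x)$.* Let $x^*\in G(x)$. Choose $\sigma$ with $(\xi(\sigma),p(\sigma))=(x,x^*)$, and put
$$y^*=\sum_{n=0}^\infty2^{-n-1}e^*_{\sigma|n}\in\mathbb B_{Y^*}.$$
Then $\nu_s=1$ if $\sigma\in[s]$, and $\nu_s=0$ otherwise. Conditions (4.4), (4.5) and (4.7) follow at once.

In (4.6), at most one $s\in S$ is an initial segment of $\sigma$. If there is one, the inequality reads $\langle p(\sigma),v\rangle\le h_s(v)$. If there is none, it reads $\langle x^*,v\rangle\le2$. Both are true. Since $x^*\in\partial_F\mu(x)$, formula (4.8) gives $x^*\in G_\varphi(x)$.

*Step 3: $G_\varphi(x)\subset G(x)$.* Let $(x^*,y^*)\in\partial_F\varphi(x,0)$, and put $m_n=\sum_{|s|=n}\nu_s$. By (4.4) and (4.5),
$$1\ge m_0\ge m_1\ge\dots\ge0 .$$
The numbers $\langle y^*,e_s\rangle$ are nonnegative, so they may be summed in any order. Thus (4.7) says that $\sum_{n\ge0}2^{-n-1}m_n\ge1$. This forces $m_n=1$ for every $n$, and then (4.4) gives
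$$\nu_\emptyset=1,\qquad\nu_s=\sum_{j=1}^\infty\nu_{s^\frown j}\quad\text{for all }s .$$
By Kolmogorov's extension theorem, there is a Borel probability measure $\nu$ on $\mathbb N^{\mathbb N}$ with $\nu([s])=\nu_s$ for all $s$.

For $\nu$-almost every $\sigma$, all the numbers $\nu_{\sigma|n}$ are positive. For such $\sigma$, letting $k\to\infty$ in (4.5) gives $d(x,\xi([\sigma|n]))=0$ for every $n$. The continuity of $\xi$ then yields $\xi(\sigma)=x$. Hence $p(\sigma)\in G(x)$ almost surely, and the image of $\nu$ under $p$ is concentrated on $G(x)$.

In (4.6), let $S$ increase to the set of all sequences of length $n$. Since $m_n=1$, we get
$$\langle x^*,v\rangle\le\sum_{|s|=n}h_s(v)\nu_s=\int h_{\sigma|n}(v)\,d\nu(\sigma).$$
The continuity of $p$ gives $h_{\sigma|n}(v)\to\langle p(\sigma),v\rangle$. By dominated convergence,
$$\langle x^*,v\rangle\le\int\langle p(\sigma),v\rangle\,d\nu(\sigma),\qquad v\in V .$$
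Both sides are continuous and linear in $v$, and $V$ is dense in the unit ball. They are therefore equal on $X$. Thus $x^*$ is the barycenter of the image of $\nu$ under $p$, and measure convexity gives $x^*\in G(x)$. $\square$

*Remark 4.1* The implication from (ii) to (i) fails for every reflexive $Y$, already when $X=\mathbb R$. In that case $\partial_F\varphi(x,0)$ is weakly compact, so $G_\varphi(x)$ is closed. However, for $\mu(x)=|x|$, the map with $G(0)=(-1,1)$ and $G(x)=\emptyset$ for $x\ne0$ satisfies (ii).

*Remark 4.2* The same maps occur for a convex objective that does not depend on the parameter. If $\varphi$ is $\ell$-Lipschitz, minimize $g(y,\alpha)=\alpha+(\ell+1)\|y\|$ over
$$F(x)=\{(y,\alpha)\mid\alpha\ge\varphi(x,y)\}.$$
The optimal value is $\mu(x)$ and the unique solution is $(0,\mu(x))$. At this solution, $\partial_Fg=(\ell+1)\mathbb B_{Y^*}\times\{1\}$, and the coderivative of $F$ maps $(y^*,1)$ to $\{x^*\mid(x^*,-y^*)\in\partial_F\varphi(x,0)\}$. So the right-hand side of (4.1) is again $G_\varphi(x)$.

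### 4.2 Failure sets of the Fréchet estimate

For a Lipschitz function $\mu$ on a finite-dimensional space, put
$$E_\mu=\{(x,x^*)\mid x^*\text{ is an extreme point of }\partial_F\mu(x)\}.$$

**Theorem 4.2** *Let $X$ be finite-dimensional, $Y$ a separable nonreflexive Banach space, and $\mu:X\to\mathbb R$ Lipschitz. A set $A\subset X$ equals $Z(\varphi)$ for some Lipschitz $\varphi:X\times Y\to\mathbb R$ with $\varphi(\cdot,0)=\mu$ if and only if $A$ is the projection to $X$ of a coanalytic set $H\subset E_\mu$. The "if" part holds for every nonreflexive Banach space $Y$.*

*Proof* The set $\operatorname{Gr}\partial_F\mu\setminus E_\mu$ is the image of the Borel set
$$\{(x,a,b)\mid a,b\in\partial_F\mu(x),\ a\ne b\}$$
under the map $(x,a,b)\mapsto(x,(a+b)/2)$. Hence $E_\mu$ is coanalytic.

Given $\varphi$, the set $H=E_\mu\setminus\operatorname{Gr}G_\varphi$ is coanalytic by Theorem 4.1. The compact convex set $\partial_F\mu(x)$ is the convex hull of its extreme points, and $G_\varphi(x)$ is a convex subset of it. Thus $H$ projects onto $Z(\varphi)$.

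Conversely, given $H$, define $G$ by $\operatorname{Gr}G=\operatorname{Gr}\partial_F\mu\setminus H$. This graph is analytic. Removing extreme points preserves convexity, so the values of $G$ are convex, and hence measure convex. Theorem 4.1 provides $\varphi$ with $G_\varphi=G$. Then $Z(\varphi)$ is the projection of $H$. $\square$

The next corollary shows that three parameters are needed, and suffice, to go beyond coanalytic failure sets.

**Corollary 4.1** *Let $X$ be finite-dimensional and let $Y$ be a nonreflexive Banach space.*

(i) *If $\dim X\le2$ and $Y$ is separable, the sets $Z(\varphi)$ with $\varphi$ Lipschitz are exactly the coanalytic subsets of $X$.*

(ii) *Let $X=T\times\mathbb R^2$, and let $A\subset T$ be $\mathbf\Sigma^1_2$. There is a Lipschitz $\varphi$ with $Z(\varphi)=A\times\{0\}$ whose optimal value function is $\mu(t,v)=|v|$, where $|\cdot|$ is the Euclidean norm.*

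*Proof* (i) Every coanalytic set $A$ is obtained from Theorem 4.2 with $\mu=0$ and $H=A\times\{0\}$; compare [7].

Conversely, let $\varphi$ be Lipschitz. By Lemma 2.1 and Proposition 2.1(ii), the set
$$\{x\mid\|a-b\|\ge c\text{ for some }a,b\in\partial_F\mu(x)\}$$
is Borel for each $c\ge0$. So $\operatorname{dom}\partial_F\mu$ is Borel, and $\Delta(x)=\operatorname{diam}\partial_F\mu(x)$ is a Borel function on it. Consequently,
$$U=\{x\in\operatorname{dom}\partial_F\mu\mid\text{there are no }a,b\in G_\varphi(x)\text{ with }\|a-b\|\ge\Delta(x)\}$$
is coanalytic. Since nonempty compact sets attain their diameters, $U\subset Z(\varphi)$.

Let $x\in Z(\varphi)\setminus U$. Then $\partial_F\mu(x)$ is nonempty. If it were a point or a segment, the convex set $G_\varphi(x)$ would contain its endpoints and so equal it. Hence $\partial_F\mu(x)$ has an interior point $q$ with rational coordinates in a fixed basis, and $x$ is a strict local minimizer of $\mu-q$. A function on $X$ has at most countably many strict local minimizers. Thus $Z(\varphi)\setminus U$ is countable, and $Z(\varphi)$ is coanalytic.

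(ii) Let $\mathbb S$ be the unit circle. The extreme points of $\partial_F\mu(t,0)$ are the pairs $(0,q)$ with $q\in\mathbb S$. By Proposition 2.1(iii), $A$ is the projection of a coanalytic set $H_0\subset T\times\mathbb S$. Apply Theorem 4.2 to $H=\{((t,0),(0,q))\mid(t,q)\in H_0\}$. $\square$

## 5 Reflexivity and the condition $(Q_2)$

We now show that Theorem 3.1(i) is sharp in every separable nonreflexive Banach space. The construction itself does not require separability.

**Theorem 5.1** *Let $W$ be a nonreflexive Banach space, $T\subset W$ a finite-dimensional subspace, and $A\subset T$ a $\mathbf\Sigma^1_2$ set. There are closed sets $C,D\subset W$ with the following properties:*

(i) *up to a linear isomorphism, $C$ is the epigraph of a Lipschitz function;*

(ii) *$D$ is a subspace of dimension $\dim T+3$, and $C\cap D$ is a convex cone containing $T$;*

(iii) *$(Q_1)$ holds globally;*

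(iv) *$Z_Q(C,D)=Z_R(C,D)=A$.*

*If $W$ is Asplund, then in addition $C$ is sequentially normally compact and $(Q_0)$ holds at every point of $C\cap D$.*

*Proof* Finite-dimensional subspaces are complemented. After an equivalent renorming, we may therefore write $W=X\times Y\times\mathbb R$, where $X=T\times\mathbb R^2$ and $Y$ is a closed subspace of finite codimension. The space $Y$ is nonreflexive.

Take $\varphi$ from Corollary 4.1(ii), and put $C=\operatorname{epi}\varphi$ and $D=X\times\{0\}\times\mathbb R$. Then
$$C\cap D=\{(t,v,0,\alpha)\mid\alpha\ge|v|\},$$
so (i) and (ii) hold. Proposition 3.1 gives (iii), and it shows that both failure sets equal $\{(t,0,0,0)\mid t\in A\}$. The last assertion was noted after that proposition. $\square$

By translation, every $\mathbf\Sigma^1_2$ subset of an arbitrary line occurs, with $D$ a four-dimensional affine subspace.

**Corollary 5.1** *For a separable Banach space $W$, the following are equivalent:*

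(i) *$W$ is reflexive;*

(ii) *$Z_Q(C,D)$ is Borel for all closed $C,D\subset W$;*

(iii) *$Z_R(C,D)$ is analytic for all closed $C,D\subset W$.*

*The equivalence remains true if* (ii) *and* (iii) *are restricted to pairs satisfying $(Q_1)$ globally.*

*Proof* If $W$ is reflexive, use Theorem 3.1(ii). Otherwise apply Theorem 5.1 to a line $T$ and a set $A$ as in Proposition 2.1(iv). $\square$

The rule (R) says that for every normal there exists a decomposition. In nonreflexive spaces, neither of these two quantifiers can be eliminated, and their order cannot be reversed, in the following precise sense.

**Corollary 5.2** *Every nonreflexive Banach space contains a line $T$ and sets $C,D$ as in Theorem 5.1 with the following property. Let $P_1,P_2$ be Polish spaces and let $B\subset T\times P_1\times P_2$ be Borel. Suppose that, for $z\in T$, the condition*
$$\exists\,p_1\in P_1\ \ \forall\,p_2\in P_2:\quad(z,p_1,p_2)\in B \tag{5.1}$$
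*implies* (R) *at $z$. Then* (5.1) *fails at uncountably many points of $T$ where both $(Q_2)$ and* (R) *hold.*

*Proof* Choose $A$ as in Proposition 2.1(iv). The points satisfying (5.1) form a $\mathbf\Sigma^1_2$ subset of $T\setminus A$. If this subset omitted only countably many points of $T\setminus A$, then $T\setminus A$ would be $\mathbf\Sigma^1_2$, a contradiction. $\square$

In a separable reflexive space, both failure sets are universally measurable by Theorem 3.1(ii). The corresponding statement is undecidable in the Asplund space $c_0$, even along lines.

**Corollary 5.3** *If ZFC is consistent, it neither proves nor refutes the following statement: for all closed sets $C,D\subset c_0$ satisfying $(Q_1)$ globally, the set $Z_Q(C,D)$ meets every line in a Lebesgue measurable subset of that line. The same is true with $Z_R$ in place of $Z_Q$.*

*Proof* Under Martin's axiom and the negation of the continuum hypothesis, every $\mathbf\Sigma^1_2$ subset of $\mathbb R$ is Lebesgue measurable [9]. Both statements then follow from Theorem 3.1(i). Under Gödel's axiom of constructibility, there is a nonmeasurable $\mathbf\Sigma^1_2$ subset of $\mathbb R$ [4, Chapter 25]. Both statements then fail by Theorem 5.1. Each of these two hypotheses is consistent with ZFC if ZFC is consistent [4]. $\square$

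## References

1. Bauschke, H.H., Borwein, J.M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. J. Convex Anal. 7, 395–412 (2000)
2. Huong, V.T., An, D.T.V., Xu, H.-K.: Subdifferentials of optimal value functions under metric qualification conditions. Statement numbers refer to the preprint version
3. James, R.C.: Weak compactness and reflexivity. Israel J. Math. 2, 101–119 (1964)
4. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
5. Kaufman, R.: Topics on analytic sets. Fund. Math. 139, 215–229 (1991)
6. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
7. Kurka, O.: Reflexivity and sets of Fréchet subdifferentiability. Proc. Amer. Math. Soc. 136, 4467–4473 (2008)
8. Lukeš, J., Malý, J., Netuka, I., Spurný, J.: Integral Representation Theory. De Gruyter, Berlin (2010)
9. Martin, D.A., Solovay, R.M.: Internal Cohen extensions. Ann. Math. Logic 2, 143–178 (1970)
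10. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
11. Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. Ser. B 116, 369–396 (2009)
12. Ngai, H.V., Théra, M.: Metric inequality, subdifferential calculus and applications. Set-Valued Anal. 9, 187–216 (2001)
13. Pták, V.: Biorthogonal systems and reflexivity of Banach spaces. Czechoslovak Math. J. 9, 319–326 (1959)
14. Zajíček, L.: Fréchet differentiability, strict differentiability and subdifferentiability. Czechoslovak Math. J. 41, 471–489 (1991)
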